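# Exact memory limits for a derivative-free nonmonotone line search with random directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The derivative-free nonmonotone line search of Diniz-Ehrhardt, Martínez and Raydan is analyzed with a memory $M_k$ that may grow by at most one unit per iteration. The objective is continuously differentiable with a bounded level set, and each iteration tries a direction of sufficient descent with conditional probability at least $p$. Let $\gamma=1/\log_2(2/(1-p))$, so that $0<\gamma<1$. For bounded directions, arbitrarily small gradients are guaranteed with probability 1 if and only if $\liminf M_k/(\log k)^{1/\gamma}=0$. For unrestricted directions the exact condition is $\sum p^{M_k}=\infty$. For bounded directions and forcing coefficients bounded away from zero, the whole gradient sequence is guaranteed to vanish if and only if the memory is bounded. With constant memory $M$, such coefficients, a Lipschitz gradient, a common trial step and displacements bounded by a multiple of that step, the worst-case expected number of iterations to reach gradient norm $\varepsilon$ is of order $\exp(\Theta(M^\gamma))\,\varepsilon^{-2}$. For a Lipschitz gradient and one uniform random direction per iteration, the critical memory is $(\log k)^2$ in every dimension.

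**Keywords:** unconstrained minimization, derivative-free methods, nonmonotone line search, probabilistic descent, worst-case complexity.

## 1 Introduction

We determine how much memory a tolerant nonmonotone line search can use when it is applied, with random directions, to the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad x\in\mathbb R^n. \tag{1}$$

The function $f$ is continuously differentiable, and only its values are accessible.

The line search is that of Diniz-Ehrhardt, Martínez and Raydan (DMR) [6]. Like the rule of Grippo, Lampariello and Lucidi (GLL) [10], it compares a trial value with the largest of the last $M$ function values. Like the rule of Li and Fukushima [14], it adds a summable tolerance, so that a step can be accepted along any direction. Theorem 2 of [6] shows that, if a direction of sufficient descent is tried with probability at least $p>0$ at each iteration, then almost surely the algorithm finds arbitrarily small gradients. The proof waits for $M$ consecutive good directions, an event whose guaranteed probability is $p^M$. The theorem requires a fixed memory, gives no rate, and does not exclude nonstationary limit points.

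Several related results have appeared since. Complexity bounds of order $\varepsilon^{-2}$ are known for nonmonotone line searches along descent directions [3, 8]. Grippo and Rinaldi [11] prove global convergence of deterministic derivative-free nonmonotone methods. For monotone methods, directions or models that are good only with some probability are treated in [1, 4, 9], and almost sure results on the last iterate of a random search are given in [7]. Huang and Zhang [13] show that monotone probabilistic direct search can fail when that probability is below the threshold of [9].

The closest work is that of Ding, Tran and Vicente [5]. They obtain an expected $O(\varepsilon^{-2})$ bound for a direct search with the GLL test and fixed memory. Their analysis requires $p$ to exceed a threshold, and the guaranteed decrease of their merit function is exponentially small in $M$ [5, Lemma 3.8]. Their method carries the step size from one iteration to the next, so it differs from the DMR search. They list the latter among the methods whose complexity has not been established.

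We show that, for every $p\in(0,1)$, the effect of memory on the DMR search with bounded directions is governed by the exponent

$$\gamma=\frac{1}{\log_2(2/q)}\in(0,1),\qquad q=1-p. \tag{2}$$

In Section 2 we extend Theorem 2 of [6] to growing memory. For bounded memory, bounded directions and forcing coefficients bounded away from zero, we also strengthen its conclusion to the whole sequence. Each of our memory conditions is shown to be necessary. In Section 3, under a Lipschitz condition and mild restrictions on the steps, we prove an expected complexity bound in which $\exp(CM^\gamma)$ takes the place of $p^{-M}$, and we give a matching lower bound. In Section 4 we treat directions distributed uniformly on the sphere. All the negative results concern the worst case over the choices that the algorithm leaves open.

**Notation**

We write $\|\cdot\|$ for the Euclidean norm, $g=\nabla f$, $g_k=g(x_k)$ and $t_+=\max\{t,0\}$.

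## 2 Line search with variable memory and convergence

Fix $p\in(0,1)$, numbers $0<\tau_{min}<\tau_{max}<1$, and tolerances $\eta_k>0$ with $\eta=\sum_k\eta_k<\infty$. Fix also positive integers $M_k$ such that

$$M_k\le M_{k+1}\le M_k+1, \tag{3}$$

and put $W_k=\{\max\{0,k-M_k+1\},\dots,k\}$. As in [6], the forcing coefficients $\beta_k\in(0,\beta_{max}]$ satisfy, for every infinite set $K\subset\mathbb N$,

$$\lim_{k\in K}\beta_k=0\ \Rightarrow\ \lim_{k\in K}g_k=0. \tag{4}$$

For $M_k\equiv M$, the following iteration is Algorithm 1 of [6].

**Algorithm 1.** (DMR search with variable memory)

**Step 1.** *Directions.* Choose a nonempty finite set $D_k\subset\mathbb R^n$. Put $\bar f_k=\max_{i\in W_k}f(x_i)$, and $\alpha(d)=1$ for $d\in D_k$.

**Step 2.** *Backtracking.* While no $d\in D_k$ satisfies

$$f(x_k+\alpha(d)d)\le\bar f_k+\eta_k-\beta_k\alpha(d)^2, \tag{5}$$

replace each $\alpha(d)$ by a number in $[\tau_{min}\alpha(d),\tau_{max}\alpha(d)]$.

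**Step 3.** *New iterate.* Let $v_k\in D_k$ satisfy (5), put $\alpha_k=\alpha(v_k)$, and take any $x_{k+1}$ with

$$f(x_{k+1})\le f(x_k+\alpha_kv_k). \tag{6}$$

Given $\theta\in(0,1)$ and $0<\Delta_{min}\le\Delta_{max}$, we call iteration $k$ *good* if some $d\in D_k$ satisfies

$$\Delta_{min}\le\|d\|\le\Delta_{max},\qquad\langle g_k,d\rangle\le-\theta\|g_k\|\|d\|. \tag{7}$$

Let $\mathcal F_k$ be the history of the algorithm up to the computation of $x_k$. An *instance* consists of $f$, a deterministic $x_0$, and rules for all the choices above, such that $\Omega=\{x: f(x)\le f(x_0)+\eta\}$ is bounded and, for some $\theta,\Delta_{min},\Delta_{max}$,

$$P(\text{iteration } k\text{ is good}\mid\mathcal F_k)\ge p\quad\text{for all }k. \tag{8}$$

The conditional formulation comes from [1, 9]. It is also the sense in which the hypothesis of [6, Theorem 2] is used there, when the probabilities of consecutive good iterations are multiplied. An instance has *bounded directions* if $\|v_k\|\le\Delta$ for all $k$ and some constant $\Delta$.

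We can replace (8) by coin tosses. Let $V_0,V_1,\dots$ be uniform on $[0,1]$, independent of each other and of the algorithm. Set $\xi_k=1$ if iteration $k$ is good and $V_k\le p/P(\text{iteration }k\text{ is good}\mid\mathcal F_k)$. Otherwise set $\xi_k=0$. Given $\mathcal F_k$ and $V_0,\dots,V_{k-1}$, the probability that $\xi_k=1$ is $p$. Hence the $\xi_k$ are independent Bernoulli variables with parameter $p$, and $\xi_k=1$ implies that iteration $k$ is good.

Let $f_*=\min f$ and $B=f(x_0)-f_*+\eta$. Define

$$u_k=f(x_k)-f_*+\sum_{i\ge k}\eta_i,\qquad U_k=\max_{i\in W_k}u_i.$$

By (5) and (6),

$$0\le u_{k+1}\le U_k-\beta_k\alpha_k^2. \tag{9}$$

By (3), $W_{k+1}\subset W_k\cup\{k+1\}$. So $U_k$ is nonincreasing, with $U_0=B$. In particular, $x_k\in\Omega$ and $\bar f_k+\eta_k\le f(x_0)+\eta$.

As in [6], we group the iterations. We say that $s,\dots,s+m-1$ form a *block* if $M_{s+m}\le m$. For $k$ in this block put $\delta_k=U_s-u_{k+1}$. From (9) and the inclusion $W_{s+m}\subset\{s+1,\dots,s+m\}$,

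$$\beta_k\alpha_k^2\le\delta_k\le B,\qquad U_s-U_{s+m}\ge\min_{s\le k<s+m}\delta_k. \tag{10}$$

Moreover, for $k>s$,

$$\delta_{k-1}-\delta_k=u_{k+1}-u_k\le f(x_{k+1})-f(x_k). \tag{11}$$

The first proposition limits how much of the gain from one iteration can be lost in the following ones.

**Proposition 1.** *Assume that the directions are bounded, and let $b>0$. There is a constant $A\ge B$ such that, in every block on which $\beta_k\ge b$,*

$$\delta_k\ge A\,(b\alpha_i^2/A)^{2^{k-i}}\qquad(s\le i\le k<s+m). \tag{12}$$

*Proof.* Let $G$ bound $\|g\|$ at the points within distance $\Delta$ of $\Omega$. By (6), (10) and (11),

$$\delta_{k-1}\le\delta_k+G\Delta\alpha_k\le\big(\sqrt B+G\Delta/\sqrt b\big)\sqrt{\delta_k}.$$

With $A=(\sqrt B+G\Delta/\sqrt b)^2$, this reads $\delta_k/A\ge(\delta_{k-1}/A)^2$. Now iterate, starting from $\delta_i\ge b\alpha_i^2$. □

**Proposition 2.** *For every $\varepsilon>0$ there is a constant $a>0$ such that $\alpha_k\ge a$ at every good iteration with $\|g_k\|\ge\varepsilon$.*

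*Proof.* The gradient is uniformly continuous on bounded sets. So there is $\bar\alpha>0$ such that, if $d$ satisfies (7), $\|g_k\|\ge\varepsilon$ and $0<\alpha\le\bar\alpha$, then

$$f(x_k+\alpha d)-f(x_k)\le-\alpha\theta\varepsilon\Delta_{min}/2\le-\beta_{max}\alpha^2.$$

Choose $i\ge1$ with $\tau_{max}^i\le\bar\alpha$. Step 2 ends after at most $i$ reductions, so $a=\tau_{min}^i$ works. □

We also need two standard estimates on runs.

**Proposition 3.** *Let $c_1,c_2,\dots$ be independent, identically distributed real random variables, and let $t_1,\dots,t_j$ be given thresholds. Say that $c_{i+1},\dots,c_{i+j}$ is a run if $c_{i+l}\le t_l$ for $l=1,\dots,j$, and let $h$ be the probability of this event. Let $P_m$ be the probability that $c_1,\dots,c_m$ contains no run. Then $P_m\ge(1-h)^m$. If all $t_l\le0$ and $p'=P(c_1>0)$, then also*

$$P_m\le\exp\big(-p'h\,(m-j+1)_+\big).$$

*Proof.* The absence of a run at a given position is an increasing event. By the inequality of Harris [12], an intersection of increasing events of independent variables has probability at least the product of their probabilities. This proves the lower bound.

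For the upper bound, let $m\ge j$. Suppose that the first $m-j$ variables contain no run, that $c_{m-j+1}>0$, and that the next $j$ variables form a run. Then the first run ends at $m+1$. Therefore

$$P_m-P_{m+1}\ge p'hP_{m-j}\ge p'hP_m.$$

Since $P_j=1-h$, we obtain $P_m\le(1-p'h)^{m-j+1}$. □

For $m\ge1$ define $j(m)=\lfloor\gamma\log_2m\rfloor+1$. Since $q=2^{1-1/\gamma}$, the integer $j=j(m)$ satisfies

$$m^\gamma/2<2^{j-1}\le m^\gamma,\qquad q\,m^\gamma\le mq^j\le m^\gamma,\qquad m-j+1\ge m/2. \tag{13}$$

Call a block of length $m$ *favorable* if $\xi_s=1$ and its other tosses do not contain $j(m)$ consecutive zeros. For every $k$ in a favorable block, there is a good iteration $i\le k$ in the block with $2^{k-i}\le m^\gamma$. By Proposition 3 and the inequality $1-h\ge e^{-h/(1-h)}$, a block is favorable with probability

$$\pi(m)\ge p(1-q^j)^m\ge p\,e^{-m^\gamma/p}. \tag{14}$$

**Theorem 1.** *Consider an instance of Algorithm 1.*

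*(a) If $\sum_kp^{M_k}=\infty$, then $\liminf\|g_k\|=0$ with probability 1.*

*(b) If the directions are bounded and $\liminf M_k/(\log k)^{1/\gamma}=0$, then $\liminf\|g_k\|=0$ with probability 1.*

*(c) If the directions are bounded, $\beta_k\ge\beta_{min}>0$, and $\{M_k\}$ is bounded, then with probability 1 we have $g_k\to0$, so that every limit point is stationary.*

*Proof.* By (4), the event $\liminf\|g_k\|>0$ is a countable union of events of the form

$$\mathcal E=\{\|g_k\|\ge\varepsilon\text{ and }\beta_k\ge b\text{ for all }k\ge k_0\},$$

with $\varepsilon,b>0$. For (a) and (b) it suffices to prove that $P(\mathcal E)=0$. Let $a$ be given by Proposition 2.

(a) On $\mathcal E$, a block that starts after $k_0$ and has all its tosses equal to 1 reduces $U$ by at least $ba^2$, by (10). So it is enough to show that, almost surely, there are infinitely many disjoint blocks of ones. This is clear if $\{M_k\}$ is bounded.

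Otherwise, let $N_m$ be the number of elements of the interval $\{k:M_k=m\}$. Remove its last element. Any $m$ consecutive indices of what remains form a block. By Proposition 3, applied to the variables $1-\xi_k$, the probability that none of these blocks consists of ones is at most $\exp(-qp^m(N_m-m)_+)$. These events are independent for different $m$. Also,

$$\sum_mp^m(N_m-m)_+\ge\sum_kp^{M_k}-\sum_mmp^m=\infty.$$

Hence, almost surely, a block of ones occurs for infinitely many $m$.

(b) Let $N\to\infty$ along a sequence on which $m=M_N$ satisfies $m^\gamma=o(\log N)$. The iterations $k_0,\dots,N-1$ contain $\nu=\lfloor(N-k_0)/m\rfloor$ disjoint blocks of length $m$. The number $Z$ of favorable ones is binomial, and by (14)

$$\mathbb EZ=\nu\pi(m)\ge N^{1-o(1)}.$$

Put $\rho=\min\{1,ba^2/A\}$. By (10) and (12), on $\mathcal E$ each favorable block reduces $U$ by at least $A\rho^{m^\gamma}$. Since $U_0=B\le A$, on $\mathcal E$ we have

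$$Z\le\rho^{-m^\gamma}=N^{o(1)}.$$

For large $N$, Chebyshev's inequality gives $P(\mathcal E)\le P(Z\le\mathbb EZ/2)\le4/\mathbb EZ$, which tends to zero.

(c) Let $M=\max_kM_k$, and take $b=\beta_{min}$ in Proposition 1. The block of length $M$ starting at $k$ gives

$$U_k-U_{k+M}\ge A(b\alpha_k^2/A)^{2^{M-1}}.$$

Since $U_k$ converges, $\alpha_k\to0$. Fix $\varepsilon>0$, and let $H_k\in\mathcal F_{k+1}$ be the event that iteration $k$ is good and $\|g_k\|\ge\varepsilon$. By Proposition 2, only finitely many $H_k$ occur. Lévy's conditional Borel–Cantelli lemma then gives $\sum_kP(H_k\mid\mathcal F_k)<\infty$ almost surely. By (8), each index with $\|g_k\|\ge\varepsilon$ contributes at least $p$ to this sum. So there are finitely many such indices. □

**Remark 1.** With constant memory, part (a) gives Theorem 2 of [6]. Its series is the classical criterion for long runs in coin tossing; see [2]. The idea of proving that all the steps tend to zero, used in (c), goes back to GLL [10].

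**Remark 2.** The exponent $\gamma$ balances two costs. Allowing $j$ consecutive bad iterations reduces the guaranteed gain by a factor $\exp(-O(2^j))$. Excluding longer strings from a block of length $m$ has probability $\exp(-O(mq^j))$. The choice $j(m)$ makes $2^j$ and $mq^j$ comparable.

### 2.1 Discussion

Can any of the three memory conditions be weakened? The answer is no, whatever the values of $p$, $\tau_{min}$, $\tau_{max}$ and $\{\eta_k\}$. All our examples have $\beta_k\equiv1$ and $D_k=\{d_k\}$.

Choose $\alpha_*\in(0,1)$ such that

$$\frac{\log\alpha}{\log\tau_{max}}-\frac{\log\alpha}{\log\tau_{min}}\ge1\qquad\text{for }0<\alpha\le\alpha_*.$$

Every such $\alpha$ equals $\tau^i$ for some integer $i\ge1$ and some $\tau\in[\tau_{min},\tau_{max}]$. If $f$ is convex along the search line, the steps that satisfy (5) form an interval $[0,\hat\alpha]$, with equality in (5) at $\hat\alpha>0$. If $\hat\alpha\le\alpha_*$, Step 2 can therefore return exactly $\hat\alpha$. We call the iteration *saturated* if it does so and $x_{k+1}=x_k+\hat\alpha d_k$.

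We use functions of the form

$$f(y,z)=\lambda\|y\|^2+\varphi(z),\qquad\lambda\ge8,$$

where the variable $z$ may be absent. Define $R_k>0$ by $\lambda R_k^2=\bar f_k+\eta_k-\varphi(z_k)$, so that $\|y_k\|\le R_k$.

A *$y$-iteration* is a saturated iteration with $d_k=(d,0)$ and $\|d\|\ge1$. Equality in (5) gives $\|y_k+\hat\alpha d\|\le R_k$, and hence $\hat\alpha\le2R_k$. So a $y$-iteration is available whenever $2R_k\le\alpha_*$, and it satisfies

$$\|y_{k+1}\|^2=R_k^2-\alpha_k^2/\lambda\ge R_k^2/2. \tag{15}$$

For $t>0$, we say that it is *$t$-outward* if $\langle y_k,d\rangle\ge t\|y_k\|$.

**Proposition 4.** *Assume that $y_s\ne0$, that $k>s$, and that $i=s,\dots,k-1$ are $y$-iterations with $R_i^2\ge Y>0$. (The choice $Y=\|y_s\|^2$ is valid whenever $k\le s+M_s$.) Put $e_i=(1-\|y_i\|^2/Y)_+$. Then $\|y_k\|^2\ge Y/2$, and each $t$-outward iteration $i$ satisfies*

$$e_{i+1}\le e_i^2/(\lambda t^2). \tag{16}$$

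*In particular, if the last $j\ge1$ of these iterations are 1-outward, then $\|y_k\|^2\ge(1-\lambda^{-2^{j-1}})Y$.*

*Proof.* If $s\le i<s+M_s$, then $s\in W_i$. Since $z$ does not change, this justifies the choice $Y=\|y_s\|^2$. The first claim follows from (15), which also shows that no $y_i$ vanishes.

To prove (16), we may assume that $e_{i+1}>0$. Then

$$t\alpha_i\le\|y_{i+1}\|-\|y_i\|\le\sqrt Y-\|y_i\|\le\sqrt Y\,e_i.$$

By (15), $Ye_{i+1}\le\alpha_i^2/\lambda$, and (16) follows. Finally, since $e_i\le1$, applying (16) $j$ times with $t=1$ gives $e_k\le\lambda^{-(2^j-1)}\le\lambda^{-2^{j-1}}$. □

Suppose now that $y_0\ne0$, that all iterations are $y$-iterations, and that for every large $s$

$$\|y_k\|^2\ge(1-s^{-2})\|y_s\|^2\quad\text{for some }k\in(s,s+M_s]. \tag{17}$$

Starting from a large $s_0\ge2$, we obtain indices $s_l<s_{l+1}\le s_l+M_{s_l}$ with

$$\|y_{s_l}\|^2\ge\|y_{s_0}\|^2\prod_{s\ge2}(1-s^{-2})=\|y_{s_0}\|^2/2.$$

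By Proposition 4, the intermediate iterates lose at most another factor 2. Thus (17) implies $\inf_k\|y_k\|>0$.

**Theorem 2.** *Let $\{M_k\}$ satisfy (3). There are instances with $\beta_k\equiv1$ and the following properties.*

*(a) If $\sum_kp^{M_k}<\infty$: $n=1$, $f(y)=\lambda y^2$, and $\inf_k\|g_k\|>0$ with probability 1.*

*(b) If $\liminf M_k/(\log k)^{1/\gamma}>0$: $n=1$, $f(y)=\lambda y^2$, $d_k=\pm1$, and $\inf_k\|g_k\|>0$ with probability 1.*

*(c) If $\{M_k\}$ is unbounded: $n=2$, $\|d_k\|=1$, and $\limsup\|g_k\|>0$ with probability at least $1/2$.*

*Proof.* Let $\xi_k$ be independent Bernoulli variables with parameter $p$. In (a) and (b) take $y_0=\lambda^{-1/2}$. Then $R_k^2\le(1+\eta)/\lambda$, so for large $\lambda$ we can make every iteration a $y$-iteration. When $\xi_k=1$ we use $d_k=-\operatorname{sign}(y_k)$, which ensures (8).

(a) When $\xi_k=0$ use $d_k=(k+1)\operatorname{sign}(y_k)$. This iteration is $(k+1)$-outward. By (16), condition (17) holds at $s$ unless $\xi_s=\dots=\xi_{s+M_s-1}=1$. The exception has probability $p^{M_s}$. By the Borel–Cantelli lemma, almost surely (17) holds for all large $s$.

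(b) When $\xi_k=0$ use $d_k=\operatorname{sign}(y_k)$. There is $\sigma>0$ such that $M_s\ge\sigma(\log s)^{1/\gamma}$ for large $s$. Given $\zeta>0$, let $j$ be the integer with $\zeta\log s\le2^j<2\zeta\log s$. For large $s$ we have $1\le j\le M_s/2$. By Proposition 3, the probability that $\xi_s,\dots,\xi_{s+M_s-1}$ does not contain $j$ consecutive zeros is at most

$$\exp(-pq^jM_s/2)\le\exp\big(-\tfrac12p\sigma(2\zeta)^{1-1/\gamma}\log s\big).$$

Since $\gamma<1$, we can fix $\zeta$ so small that this is at most $s^{-2}$. Then take $\lambda$ so large that also $\log\lambda\ge4/\zeta$, which gives $\lambda^{-2^{j-1}}\le s^{-2}$. By Proposition 4 and the Borel–Cantelli lemma, almost surely (17) holds for all large $s$.

(c) Let $\hat z_i=1+1/i$ for $i\ge1$, and $S=\{0,1,\hat z_1,\hat z_2,\dots\}$. Let $\varphi(z)$ be the multiple of $\int_0^{|z|}\operatorname{dist}(t,S)\,dt$ for which $\varphi(1)=1$. Then $f$ is continuously differentiable and coercive. The points $(0,\hat z_i)$ are stationary, and their values $\Phi_i$ decrease strictly to 1.

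Take $x_0=(0,\hat z_1)$, and $\lambda$ so large that $2\sqrt{(\Phi_1+\eta)/\lambda}\le\alpha_*$. Choose $j_i$ such that $(1-\lambda^{-2^{j_i-1}})\Phi_i\ge\Phi_{i+1}$. Choose $m_i$ such that $m_i$ tosses contain $j_i$ consecutive zeros with probability at least $1-2^{-i-1}$.

While $x_k=(0,\hat z_i)$, use $d_k=(1,0)$. The iteration is good because $g_k=0$, and every trial value is at least $\Phi_i$. So (6) allows us to keep $x_{k+1}=x_k$ until $M_k>m_i$, and then to set $x_{k+1}=(\lambda^{-1/2},0)$, where $f=1$.

From there, perform the $y$-iterations of part (b). During the next $m_i$ iterations the value $\Phi_i$ remains in memory, so Proposition 4 applies with $Y=\Phi_i/\lambda$. If $j_i$ consecutive zeros occur in that time, the last of them produces a trial value of at least $\Phi_{i+1}$. We then use (6) to move to $(0,\hat z_{i+1})$. If they do not occur, we continue with $y$-iterations forever.

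With probability at least $1/2$ all stages succeed. In that case $\|g_k\|=2\sqrt\lambda$ infinitely often. □

**Remark 3.** In (a) and (b), condition (6) allows each new iterate to be replaced by its absolute value. This leaves $|y_k|$ unchanged and makes the directions independent, as required in [6]. For $p=1/2$, the directions in (b) are already independent fair signs.

## 3 Worst-case complexity

In this section $M_k\equiv M$, and we study $T_\varepsilon=\inf\{k:\|g_k\|\le\varepsilon\}$. We assume that all directions of $D_k$ share the same trial step in Step 2, which is automatic for a single direction. We also assume that, for some constant $\Lambda$,

$$\|x_{k+1}-x_k\|\le\Lambda\alpha_k. \tag{18}$$

This holds for bounded directions, either without extrapolation or with the extrapolation of [6, Algorithm 2].

A direct use of Proposition 1 would give a power of $\varepsilon$ that depends on $M$. We avoid this by measuring $\delta_k$ against the current gradient.

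**Theorem 3.** *Consider an instance with $M_k\equiv M$, a common trial step, (18), and $\beta_k\ge\beta_{min}>0$. Assume that $g$ is Lipschitz on $\mathbb R^n$ with constant $L$. Then, for all $\varepsilon>0$,*

$$\mathbb E\,T_\varepsilon\le\frac Mp\,e^{M^\gamma/p}\left(1+\frac{B\kappa^{2M^\gamma}}{\beta_{min}\varepsilon^2}\right), \tag{19}$$

*and*

$$\mathbb E\sum_{k=0}^\infty\|g_k\|^2\le\frac{MB\kappa^{2M}}{\beta_{min}\,p^M}. \tag{20}$$

*The constant $\kappa\ge1$ depends only on $L,\Lambda,\theta,\Delta_{min},\Delta_{max},\tau_{min},\beta_{min},\beta_{max}$ and an upper bound for $B$.*

*Proof.* Write $b=\beta_{min}$. By the descent lemma, a direction satisfying (7) passes (5) whenever $\alpha\le a_0\|g_k\|$, where

$$a_0=\frac{\theta\Delta_{min}}{L\Delta_{max}^2/2+\beta_{max}}.$$

Since the trial step is common, a good iteration has $\alpha_k\ge\min\{1,\tau_{min}a_0\|g_k\|\}$. Also $\|g_k\|^2\le2L(f(x_k)-f_*)\le2LB$. Hence, at good iterations,

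$$\alpha_k\ge a_1\|g_k\|,\qquad a_1=\min\{(2LB)^{-1/2},\tau_{min}a_0\}. \tag{21}$$

Define

$$C_0=\max\{\Lambda/b,\ 1+L\Lambda^2/(2b),\ 1+L\Lambda\},\qquad\kappa=C_0(1+1/a_1+L\Lambda).$$

In a block of length $M$ starting at $s$, put

$$w_k=\sqrt{\delta_k/b}\ge\alpha_k>0,\qquad r_k=\|g_{k+1}\|/w_k.$$

By (18), $\|g_{k+1}\|\le\|g_k\|+L\Lambda w_k$. Together with (21), this shows that

$$C_0(1+r_i)\le\kappa\quad\text{if iteration } i\text{ is good.} \tag{22}$$

Now let $k>s$ be any iteration of the block, and put $t=w_{k-1}/w_k$. By (11), (18) and the descent lemma,

$$bw_{k-1}^2\le bw_k^2+\Lambda\|g_k\|w_k+L\Lambda^2w_k^2/2.$$

Since $\|g_k\|=r_{k-1}tw_k$, we get $t^2\le C_0+C_0r_{k-1}t$. Therefore

$$w_{k-1}/w_k=t\le C_0(1+r_{k-1}). \tag{23}$$

It follows that $1+r_k\le1+L\Lambda+r_{k-1}t\le C_0(1+r_{k-1})^2$. So the quantity $C_0(1+r_k)$ is at most squared at each iteration. By (22), $r_k\le\kappa^{2^{k-i}}$ whenever $i\le k$ is a good iteration of the block. In a favorable block, then,

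$$\delta_k\ge b\,\kappa^{-2M^\gamma}\|g_{k+1}\|^2\qquad(s\le k<s+M).$$

Divide the iterations into consecutive blocks of length $M$. By (10), each favorable block with $s+M<T_\varepsilon$ reduces $U$ by at least $b\kappa^{-2M^\gamma}\varepsilon^2$. So there are at most $Q=\lfloor B\kappa^{2M^\gamma}/(b\varepsilon^2)\rfloor$ such blocks.

Let $J$ be the number of blocks up to and including the $(Q+1)$-th favorable one. Then $T_\varepsilon\le MJ$. The blocks are favorable independently, so $\mathbb EJ=(Q+1)/\pi(M)$. Now (19) follows from (14).

To prove (20), suppose that $\xi_s=\dots=\xi_{s+M-1}=1$. This event has probability $p^M$ and is independent of $x_s$. By (21)–(23), throughout the block we have

$$w_k\ge\kappa^{-(k-s)}a_1\|g_s\|\ge\kappa^{-M}\|g_s\|.$$

Thus $\mathbb E(U_s-U_{s+M})\ge b\,p^M\kappa^{-2M}\,\mathbb E\|g_s\|^2$. Sum over $s$ and use $\sum_s(U_s-U_{s+M})\le MB$. □

**Remark 4.** For $\varepsilon\le1$, (19) gives $\mathbb E\,T_\varepsilon\le\exp(CM^\gamma)\varepsilon^{-2}$, with $C$ independent of $M$ and $\varepsilon$. By (20), $\min_{i\le k}\|g_i\|=o(k^{-1/2})$ with probability 1. Neither result requires $p$ to exceed a threshold.

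The exponents of $M$ and $\varepsilon$ in (19) are both sharp, and they are attained together.

**Theorem 4.** *There is $\lambda$, depending only on $\eta,\tau_{min},\tau_{max}$, with the following property. For every $M\ge1$ and $\varepsilon\in(0,1]$, some instance satisfying the hypotheses of Theorem 3 has*

$$\mathbb E\,T_\varepsilon\ge\tfrac18\exp(pqM^\gamma/2)\,\varepsilon^{-2}.$$

*In this instance $n=2$, $f$ is convex, $L=2\lambda$, $B\le4+2\eta$, $\beta_k\equiv1$, $\theta=1/4$, $\Delta_{min}=1$ and $\Delta_{max}=\Lambda=\sqrt2$. There is one direction per iteration and no extrapolation.*

*Proof.* Take $\lambda\ge8$ such that $2/\lambda+2\sqrt{(2+2\eta)/\lambda}\le\alpha_*$. Put $\mu=2\varepsilon$, $r=\mu/(6\lambda)$ and $Q=\lfloor\varepsilon^{-2}\rfloor$. Let $f(y,z)=\lambda y^2+\varphi(z)$, where

$$\varphi(z)=z^2/2\ \text{ if }|z|\le\mu,\qquad\varphi(z)=\mu|z|-\mu^2/2\ \text{ otherwise.}$$

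Start from $y_0=2r$ and the $z_0>0$ with $\varphi(z_0)=3+\eta$. Since $\lambda r^2=\varepsilon^2/(9\lambda)$, we have $B\le4+2\eta$.

If $|y_k|\ge r$, perform the $y$-iteration of Theorem 2(b). If $|y_k|<r$, perform a *transfer*, that is, a saturated iteration along $d_k=(\operatorname{sign}y_k,-1)$. After $Q$ transfers, use the normalized negative gradient (any unit vector if $g_k=0$) with any backtracking rule. A *phase* is the string of $y$-iterations that precedes a transfer.

We first check, by induction on the phases, that this construction is valid and that every phase starts with $|y|\ge2r$. Let $k$ be a transfer. Iteration $k-1$ is a $y$-iteration, so $R_{k-1}^2<2r^2$ by (15). Since $\bar f_k\le\bar f_{k-1}+\eta_{k-1}$, we have $\lambda R_k^2\le2\lambda r^2+\eta_k$. The saturated step $\alpha$ solves

$$\lambda(|y_k|+\alpha)^2+\alpha^2=\lambda R_k^2+\varphi(z_k)-\varphi(z_k-\alpha). \tag{24}$$

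Since $\varphi$ is $\mu$-Lipschitz, $\lambda\alpha^2\le\lambda R_k^2+\mu\alpha$. Hence $\alpha\le6r+R_k\le8r+\sqrt{\eta_k/\lambda}$, and

$$\mu\alpha\le48\lambda r^2+6\sqrt{\lambda r^2\eta_k}\le57\lambda r^2+\eta_k\le\varepsilon^2+\eta_k.$$

The $Q$ transfers therefore reduce $\mu z$ by at most $1+\eta$. So $\mu z-\mu^2/2\ge2$, and hence $z\ge\mu$, during all phases and transfers. Equation (24) becomes

$$(\lambda+1)\alpha^2-(\mu-2\lambda|y_k|)\alpha=\lambda(R_k^2-y_k^2)\ge0.$$

Thus $\alpha\ge4\lambda r/(\lambda+1)\ge2r$, and the next phase starts with $|y_{k+1}|\ge2r$.

Initially $\lambda R_0^2\le2+\eta_0$. After a transfer,

$$\lambda R_{k+1}^2\le\lambda R_k^2+\mu\alpha+\eta_{k+1}\le2+2\eta_k+\eta_{k+1}.$$

Within a phase, $\lambda R_{i+1}^2\le\lambda R_i^2+\eta_{i+1}$. So $\lambda R_i^2\le2+2\eta$ throughout. Every required step is then at most $6r+2R_i\le\alpha_*$, and Step 2 can return it.

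Next we check (8). During phases and transfers, $g_k=(2\lambda y_k,\mu)$ with $\mu=6\lambda r$. If $|y_k|\ge r$ and $\xi_k=1$, the cosine between $d_k$ and $-g_k$ is at least $1/\sqrt{10}$. At a transfer it is at least $1/\sqrt5$. So (8) holds with $\theta=1/4$. Since $\|g_k\|\ge\mu>\varepsilon$, the time $T_\varepsilon$ is at least the total length of the phases. We may assume that they are almost surely finite, since otherwise $\mathbb E\,T_\varepsilon=\infty$.

It remains to estimate the length of a phase starting at $s$. Let $j=j(M)$ and $N=\lfloor\frac12\exp(pqM^\gamma/2)\rfloor$. By Proposition 3 and (13), a string of $M$ tosses fails to contain $j$ consecutive zeros with probability at most $\exp(-pqM^\gamma/2)$. So, with conditional probability at least $1/2$, each of the $N$ strings starting at $s,\dots,s+N-1$ contains such zeros.

Suppose that this event occurs and that the next transfer is at $k\le s+N$. By (13), $\lambda^{-2^{j-1}}\le e^{-M^\gamma}$. Starting at $s$, apply Proposition 4 repeatedly, each time advancing to the end of a string of $j$ zeros, as long as the new index is smaller than $k$. After at most $N$ applications we reach an index $i<k\le i+M$ with

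$$y_i^2\ge(1-Ne^{-M^\gamma})\,y_s^2\ge y_s^2/2.$$

Proposition 4 then gives $y_k^2\ge y_s^2/4\ge r^2$, which is impossible at a transfer.

Each phase thus has expected length at least $(N+1)/2\ge\frac14\exp(pqM^\gamma/2)$. Since $Q\ge\varepsilon^{-2}/2$, the result follows. □

## 4 Search along uniformly distributed directions

The simplest derivative-free choice is $D_k=\{d_k\}$, with $d_k$ uniform on the unit sphere and independent of $\mathcal F_k$. For $n\ge2$, condition (8) holds for every $p<1/2$ with a suitable $\theta$, but in general not for $p=1/2$. So Theorem 1(b) covers $M_k=O((\log k)^t)$ for every $t<2$. The exact condition is obtained by letting the angle threshold vary along a run.

**Theorem 5.** *Let $n\ge1$, let $\{M_k\}$ satisfy (3), and consider Algorithm 1 with one uniform direction per iteration.*

*(a) If $\Omega$ is bounded, $g$ is Lipschitz, and $\liminf M_k/(\log k)^2=0$, then $\liminf\|g_k\|=0$ with probability 1.*

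*(b) If $\liminf M_k/(\log k)^2>0$, there are $\lambda$, $x_0$ and an admissible backtracking rule such that, for $f(x)=\lambda\|x\|^2$, $\beta_k\equiv1$ and no extrapolation, $\inf_k\|g_k\|>0$ with probability 1.*

*Proof.* Let $c_k=-\langle g_k/\|g_k\|,d_k\rangle$, with a fixed unit vector in place of $g_k/\|g_k\|$ if $g_k=0$. By rotational invariance, the $c_k$ are independent and identically distributed. Their law is symmetric and has no atom at zero. There is $\omega=\omega(n)\ge1$ such that $P(0<c_k\le t)\le\omega t$ for all $t>0$. With $\theta_l=2^{-l}/(2\omega)$,

$$P(c_k\le\theta_l)\le\tfrac12(1+2^{-l}),\qquad P(c_k\le-\theta_l)\ge\tfrac12(1-2^{-l}). \tag{25}$$

We use the bounds $\prod_{l\ge1}(1+2^{-l})<3$ and $\prod_{l\ge1}(1-2^{-l})>1/4$.

(a) For a block of length $m$, put $j=\lfloor\frac12\log_2m\rfloor+1$. Call the block favorable if $c_s>\theta_1$ and its other variables contain no run with thresholds $\theta_1,\dots,\theta_j$. By (25), such a run has probability $h\le\min\{3/4,3/\sqrt m\}$. By Proposition 3, the block is favorable with probability at least

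$$\tfrac14(1-h)^m\ge\tfrac14e^{-12\sqrt m}.$$

For every $k$ in a favorable block, there is $l\in\{1,\dots,j\}$ such that $i=k-j+l$ belongs to the block and $c_i>\theta_l$. For $k<s+j$, take $i=s$. For the other $k$, use the absence of a run ending at $k$.

Let $\mathcal E$ be as in the proof of Theorem 1, and let $s\ge k_0$. On $\mathcal E$, the descent lemma gives $\alpha_i\ge ac_i$, where $a=\min\{1,\tau_{min}\varepsilon/(L/2+\beta_{max})\}$. Put $\rho=\min\{1,ba^2/(4\omega^2A)\}$. Since $l\,2^{j-l}\le2^{j-1}\le\sqrt m$, Proposition 1 yields

$$\delta_k\ge A(\rho\,4^{-l})^{2^{j-l}}\ge A(\rho/4)^{\sqrt m}.$$

The counting argument of Theorem 1(b), with $\sqrt m$ in place of $m^\gamma$, now gives $P(\mathcal E)=0$.

(b) Take $\|x_0\|=\lambda^{-1/2}$, with $\lambda$ large enough that every iteration can be a $y$-iteration (here $y=x$). Let $M_s\ge\sigma(\log s)^2$ for large $s$, and put $\zeta=\sigma/64$. Let $j$ satisfy $\zeta\log s\le2^j<2\zeta\log s$.

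By (25), a run with thresholds $-\theta_1,\dots,-\theta_j$ has probability at least $2^{-j}/4$. By Proposition 3, for large $s$, the probability that $c_s,\dots,c_{s+M_s-1}$ contains no such run is at most

$$\exp(-2^{-j}M_s/16)\le s^{-2}.$$

Suppose that a run starts at iteration $i$ of this string. Its $l$-th iteration is $\theta_l$-outward. Put $\chi=64\omega^2/\lambda$ and $Y=\|x_s\|^2$. By (16),

$$\chi4^le_{i+l}\le\big(\chi4^{l-1}e_{i+l-1}\big)^2\qquad(l=1,\dots,j).$$

Take $\lambda$ so large that $\log(1/\chi)\ge4/\zeta$. Since $e_i\le1$, we obtain

$$e_{i+j}\le\chi^{2^j-1}\le\chi^{2^{j-1}}\le s^{-2}.$$

By the Borel–Cantelli lemma, almost surely (17) holds for all large $s$. Hence $\inf_k\|x_k\|>0$. □

Our negative results use a backtracking rule that returns the longest acceptable step. Algorithm 1 admits this rule, so the memory conditions cannot be relaxed for the algorithm as it is specified. We leave open whether a particular rule, such as halving the step along a uniform direction, tolerates a longer memory.
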